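# A Short Consistency Proof for Functional Additive Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional additive model of Müller and Yao (2008) is fitted by smoothing responses against estimated principal component scores, one score at a time. Their main theorem asserts that these smoothers are consistent when the score errors are of smaller order than the bandwidth. We give a short, self-contained proof with the same rate of convergence. An elementary inequality bounds the effect of a shift of any size on a Lipschitz kernel by a multiple of the Cauchy kernel. The cost of estimating the scores then reduces to a single expectation, for scalar and functional responses alike. The same bound gives consistency of predictions with a growing number of components. For predictions, we show that the original growth conditions need to be amended.

KEY WORDS: Additive Model, Asymptotics, Cauchy Kernel, Functional Regression, Generated Covariates, Principal Components, Smoothing.

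## 1. INTRODUCTION

Regression on functional principal component (FPC) scores differs from ordinary regression in that the predictors are never observed. They are computed from noisy measurements, using a mean function and eigenfunctions estimated from the same sample. Müller and Yao (2008), hereafter MY, introduced the functional additive model (FAM) and showed that its components can nevertheless be recovered by local linear smoothing. Their proof bounds each score error by five products and carries these through four differences of kernel sums. It counts separately the true and the estimated scores in the smoothing window, and appeals to a central limit theorem for a random number of summands.

Related problems have been studied under the heading of generated covariates. Mammen et al. (2012) derived stochastic expansions by empirical process methods, and Wu et al. (2026) studied plug-in and debiased estimators with a first stage fitted on an independent sample. Both require the first-stage error to be uniformly smaller than the bandwidth. For additive models in estimated scores, theory is available for penalized estimators (Zhu et al., 2014) and for smooth backfitting (Han et al., 2018; Jeon and Van Bever, 2022). The last of these works with the largest score error in the sample. We know of no proof other than the original one for the estimator and assumptions of MY.

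Two obvious shortcuts lose part of the theorem. Let $r$ be the order of the score errors and $h$ the bandwidth, so that the theorem assumes $r=o(h)$. A plain Lipschitz bound on the kernel requires $r=o(h^2)$. Passing to the largest score error, when only four moments are available, can inflate $r$ by nearly $n^{1/4}$.

Our aim is to show that one inequality avoids both losses. If $g$ has Lipschitz constant $L$ on $\mathbb R$ and vanishes outside $[-1,1]$, then

$$|g(u+v)-g(u)|\le 4L\,\frac{|v|+v^2}{1+u^2}\qquad\text{for all }u,v\in\mathbb R. \tag{1}$$

Indeed, the left side is at most $L\min(|v|,2)$. It vanishes unless $|u|\le1+|v|$, and in that case $1+u^2\le3+2v^2$.

We apply (1) with $u$ the rescaled true score and $v$ its rescaled error. The right side localizes in the true score alone, however large the error is, so there is no need to know which observations enter or leave the window. Kernel envelopes for bounded shifts are standard (see Hansen, 2008), and (1) extends them to unbounded shifts in the manner of Peetre's inequality. From MY we retain the idea of bounding score errors by a common factor times a subject-specific one.

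Sections 2 and 3 recall the model and its estimators, Section 4 states the results, and Section 5 offers some remarks. The preliminary smoothers and the assumptions are described in the Appendix, and all proofs are in the Supplement. Numbered items of MY refer to their manuscript of July 2008.

## 2. FUNCTIONAL ADDITIVE MODELING

Let $X$ be a random function on $[0,1]$ with mean $\mu_X$, covariance $G_X$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. For a functional response $Y$ on $[0,1]$, denote the corresponding objects by $\mu_Y,G_Y,\rho_m,\psi_m$. Thus

$$X=\mu_X+\sum_k\xi_k\phi_k,\qquad Y=\mu_Y+\sum_m\zeta_m\psi_m .$$

As in MY, the predictor scores $\xi_k$ are independent, with densities $p_k$, and the model is

$$E\{Y(t)\mid X\}=\mu_Y(t)+\sum_k\sum_m f_{km}(\xi_k)\psi_m(t),\qquad Ef_{km}(\xi_k)=0. \tag{2}$$

By independence, $f_{km}(x)=E(\zeta_m\mid\xi_k=x)$.

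We treat a scalar response as the case of a single index $m=1$, with $\psi_1=1$ and $\zeta_1=Y-\mu_Y$. Then (2) reads $E(Y\mid X)=\mu_Y+\sum_kf_{k1}(\xi_k)$.

## 3. FITTING OF THE COMPONENT FUNCTIONS

The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. One observes $U_{ij}=X_i(s_{ij})+\epsilon_{ij}$ at deterministic times $s_{i1}\le\dots\le s_{in_i}$. The errors are i.i.d., centered, and independent of all the pairs. A functional response is observed in the same way, and different subjects are independent.

Local linear smoothing of the pooled data gives $\hat\mu_X$ and $\widehat G_X$, and hence eigenpairs $(\hat\lambda_k,\hat\phi_k)$; see Appendix A.1. The scores are estimated by Riemann sums,

$$\hat\xi_{ik}=Q_i\{(U_i-\hat\mu_X)\hat\phi_k\},\qquad Q_i(w)=\sum_{j=2}^{n_i}w(s_{ij})(s_{ij}-s_{i,j-1}), \tag{3}$$

where $U_i(s_{ij})$ stands for $U_{ij}$. These are the estimates (27) of MY, for which their proof is written. They regard their conditional expectation estimates as equivalent under dense designs, and we do not analyze those separately. Response scores $\hat\zeta_{im}$ are formed likewise. For scalar responses, put $\hat\mu_Y=\bar Y$, $\hat\psi_1=1$ and $\hat\zeta_{i1}=Y_i-\bar Y$.

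Given a point $x$, a bandwidth $h=h_{km}\le1$ and a kernel $K_1$, let $\hat u_i=(\hat\xi_{ik}-x)/h$. The local linear estimate $\hat f_{km}(x)$ is the first coordinate of $\widehat S^{-1}\widehat T$, where

$$\widehat S=\frac1{nh}\sum_iK_1(\hat u_i)\begin{pmatrix}1&\hat u_i\\ \hat u_i&\hat u_i^2\end{pmatrix},\qquad \widehat T=\frac1{nh}\sum_iK_1(\hat u_i)\begin{pmatrix}1\\ \hat u_i\end{pmatrix}\hat\zeta_{im}. \tag{4}$$

For a new predictor with scores $x_1,x_2,\dots$, the fitted model is

$$\widehat E\{Y(t)\mid X\}=\hat\mu_Y(t)+\sum_{k\le K}\sum_{m\le M}\hat f_{km}(x_k)\hat\psi_m(t). \tag{5}$$

## 4. THEORETICAL RESULTS

Let $b_X,h_X$ be the bandwidths of $\hat\mu_X,\widehat G_X$, let $\bar n=n^{-1}\sum_i n_i$, and set

$$r_X=\frac1{\sqrt n\,b_X}+\frac1{\sqrt n\,h_X^2}+\frac1{\sqrt{\bar n}}.$$

Define $r_Y$ in the same way for functional responses, and put $r_Y=n^{-1/2}$ for scalar ones. Write $\|w\|_*=\|w\|_\infty+\|w'\|_\infty$, which for a scalar is its absolute value.

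The first result is the main theorem of MY (their Theorem 1), together with its rate.

**Theorem 1** *Assume (A1)–(A5), (B), (C1), (C2) and (D) of the Appendix. Let $\lambda_k$, and $\rho_m$ if the response is functional, be simple positive eigenvalues. Let $p_k(x)>0$, and suppose that*

$$E(\|Y-\mu_Y\|_*^2\mid\xi_k=z)\ \text{ is bounded for $z$ near $x$.} \tag{6}$$

*Then $\hat f_{km}(x)\xrightarrow{p}f_{km}(x)$. If $f_{km}$ is twice continuously differentiable, then*

$$\hat f_{km}(x)-f_{km}(x)=O_p\Big(\frac{r_X}{h}+r_Y+h^2\Big). \tag{7}$$

*Without (6), both conclusions hold at every $x$ with $p_k(x)>0$ for scalar responses, and at almost every such $x$ for functional responses.*

The order in (7) is that of equation (41) of MY, whose further term $(nh)^{-1/2}$ is dominated by $r_X/h$. A local moment bound such as (6) is tacit in the original proof, which replaces moments within the window by unconditional ones, in its equation (47) and again for the responses. Appendix A.2 compares the remaining assumptions with theirs.

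For predictions, the dependence on $k$ and $m$ matters. Let $\delta_k$ be the distance from $\lambda_k$ to the rest of the spectrum, zero included, and put $\tau_k=1/(\lambda_k\delta_k)$. Define $\tau'_m$ likewise for $Y$, with $\tau_1'=1$ in the scalar case. With $H=1+\|X-\mu_X\|_*^4+\|Y-\mu_Y\|_*^2$, let

$$\theta_{km}=\frac{\tau_kr_X}{h_{km}}+\tau_m'r_Y,\qquad \Gamma_k(x)=1+\sup_{0<h\le1}E\,\frac{hH}{h^2+(\xi_k-x)^2}. \tag{8}$$

For the window $I=[x_k-h_{km},x_k+h_{km}]$, set

$$\eta_{km}=\frac{\Gamma_k(x_k)}{\inf_Ip_k}\Big[\big\{1+|f_{km}(x_k)|+h_{km}|f'_{km}(x_k)|\big\}\theta_{km}+h_{km}^2\sup_I|f''_{km}|\Big].$$

**Theorem 2** *Assume (A1)–(A4), (B), (C1), (C2) and (D), with simple positive eigenvalues and twice continuously differentiable components. Fix $t$ and scores $x_k$ at which the series in (2) converges. Let $K\to\infty$, and also $M\to\infty$ for functional responses, in such a way that*

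$$\eta_n=\sum_{k\le K}\sum_{m\le M}\{1+|\psi_m(t)|\}\,\eta_{km}\to0. \tag{9}$$

*Then $\widehat E\{Y(t)\mid X\}-E\{Y(t)\mid X\}\xrightarrow{p}0$. Apart from the truncation error of the series, the difference is $O_p(\eta_n)$.*

If the conditions of Theorem 1 hold for each component at $x_k$, then each $\eta_{km}\to0$, so (9) holds when $K$ and $M$ grow slowly enough.

Theorem 2 is an amended form of the prediction result of MY. Their conditions (A6) and (A7) involve second derivatives only at the points $x_k$, whereas (9) controls them throughout the windows. An example at the end of the Supplement shows that the pointwise conditions are insufficient.

## 5. CONCLUDING REMARKS

Inequality (1) turns the effect of estimated scores into the expectation in (8). This one step replaces the four separate difference calculations, the window counts, the central limit theorem for random sums, and the additional argument for functional responses. Asymptotic theory for a smoother based on the true scores is not needed either, since a crude variance bound suffices.

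Because (1) is deterministic, it is immaterial that the eigenfunctions and the regression are estimated from the same data. The argument should therefore be useful for other generated covariates whose errors are small but not uniformly bounded.

## APPENDIX

### A.1 Estimation Procedures

Both preliminary estimates are local linear smoothers of values $y_\alpha$ at points $s_\alpha\in[0,1]^d$, $1\le\alpha\le N$. For a bandwidth $b$ and a kernel $K_d$, put $v_\alpha=(s_\alpha-s)/b$ and $z_\alpha=(1,v_\alpha^T)^T$. The fit at $s$ is the first coordinate of

$$\Sigma_d(s)^{-1}\frac1{Nb^d}\sum_\alpha K_d(v_\alpha)z_\alpha y_\alpha,\qquad \Sigma_d(s)=\frac1{Nb^d}\sum_\alpha K_d(v_\alpha)z_\alpha z_\alpha^T. \tag{10}$$

For $\hat\mu_X$, take $d=1$, $b=b_X$ and the values $U_{ij}$ at $s_{ij}$. For $\widehat G_X$, take $d=2$, $b=h_X$ and the values $\{U_{ij}-\hat\mu_X(s_{ij})\}\{U_{il}-\hat\mu_X(s_{il})\}$ at $(s_{ij},s_{il})$, $j\ne l$. The surface is symmetrized if necessary, which does not increase its uniform error. Its eigenvalues are taken in decreasing order, and its unit eigenfunctions are signed so that $\int\hat\phi_k\phi_k\ge0$.

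### A.2 Assumptions

Let $\Delta$ be the largest gap in any subject's grid, including the gaps at $0$ and $1$.

(A1) $nb_X^4\to\infty$, $nb_X^6=O(1)$, $nh_X^6\to\infty$ and $nh_X^8=O(1)$.

(A2) $\bar n\to\infty$, $\max_in_i=O(\bar n)$ and $\Delta=O(1/\bar n)$.

(A3) $\sup_sEX(s)^4<\infty$ and $E\epsilon_{ij}^4<\infty$.

(A4) $X$ is continuously differentiable and $E\|X'\|_\infty^4<\infty$.

(A5) $h\to0$, $nh_X^4h^2\to\infty$, $nb_X^2h^2\to\infty$ and $\bar nh^2\to\infty$. Equivalently, $h\to0$ and $r_X/h\to0$.

(B) A scalar response has finite variance. A functional response satisfies the analogues of (A1)–(A4) and (D).

(C1) $K_1$ and $K_2$ are continuous densities with integrable Fourier transforms. The kernel $K_1$ is symmetric and Lipschitz, and vanishes outside $[-1,1]$.

(C2) The functions $p_k$ and $f_{km}$ are continuous.

(D) $\mu_X$ and $G_X$ are twice continuously differentiable, and $K_2$ has compact support. The eigenvalues of $\Sigma_1(s)$ and $\Sigma_2(s)$ are bounded away from $0$ and $\infty$, uniformly in $s$ and large $n$.

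Conditions (A1)–(A4), their response analogues, (C1) and (C2) are contained in the assumptions of MY. In particular, (A4) follows from their requirement $E\|X'^2\|_\infty^2=o(\bar n)$, whose left side does not depend on $n$. These conditions and (B) give $EH<\infty$.

The three limits in their (A5) are printed as $0$. This is a misprint: it would permit empty windows, and their proof uses $r_X/h\to0$. The requirements $h\to0$ and $p_k(x)>0$, and finite variance of a scalar response, are implicit in their rate (41).

Condition (D) is used only in Lemma 1, to prove the uniform rates that MY import from Yao and Lee (2006). Both theorems hold without (D) whenever those rates hold. Some such regularity has to be understood for $\widehat G_X$ to exist. For instance, a common equispaced grid of about $\log n$ points, with the extra point $i/n$ for subject $i$, meets the spacing conditions of MY but leaves most windows of the covariance smoother empty.

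---

# Supplement for "A Short Consistency Proof for Functional Additive Models"

## 1. NOTATIONS AND AUXILIARY RESULTS

The first two lemmas concern the FPC analysis and are proved in full so that the argument is self-contained. Their methods are known. Lemma 1 uses the Fourier device of Parzen (1962), applied to functional data by Yao et al. (2005). The eigenfunction bound is a standard perturbation argument (compare Bosq, 2000, and Lemma 1 of MY), and the score bound condenses Lemma 2 of MY. Throughout, we assume (A1)–(A4), (B), (C1) and (D).

**Lemma 1** *We have $D_X:=\|\hat\mu_X-\mu_X\|_\infty+\|\widehat G_X-G_X\|_\infty=O_p(r_X)$.*

The analogous quantity $D_Y$ is $O_p(r_Y)$, where $D_Y=|\bar Y-\mu_Y|$ in the scalar case. For a large enough constant $\Lambda$, the event

$$\mathcal E=\{D_X\le\Lambda r_X,\ D_Y\le\Lambda r_Y\}$$

therefore has probability as close to one as desired for all large $n$, and it suffices to argue on $\mathcal E$. Positive constants $c$ (small) and $C$ (large) may depend on $\Lambda$, but not on $n,i,k,m,x$ or $h$.

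**Lemma 2** *There are variables $e_i\ge0$, depending only on the measurement errors and satisfying $Ee_i^4\le C$, such that on $\mathcal E$, if $\tau_kr_X\le c$,*

$$\|\hat\phi_k-\phi_k\|_\infty\le C\tau_kr_X,\qquad|\hat\xi_{ik}-\xi_{ik}|\le C\tau_kr_XA_i,\qquad A_i=1+\|X_i-\mu_X\|_*+e_i .$$

Applied to a functional response, the lemma gives $|\hat\zeta_{im}-\zeta_{im}|\le C\tau'_mr_YB_i$, with $B_i=1+\|Y_i-\mu_Y\|_*+e_i'$. For a scalar response this holds with $e_i'=0$. In both cases $|\zeta_{im}|\le B_i$.

The next lemma is the main step, and covers every entry of $\widehat S$ and $\widehat T$. Put $u_i=(\xi_{ik}-x)/h$.

**Lemma 3** *Let $g(u)=u^jK_1(u)$ with $j\in\{0,1,2\}$, and let $(\hat Z_i,Z_i)$ be either $(\hat\zeta_{im},\zeta_{im})$ or $(1,1)$. If $\theta_{km}\le c$, then*

$$E\Big[1_{\mathcal E}\Big|\frac1{nh}\sum_ig(\hat u_i)\hat Z_i-\frac1hE\{g(u_1)Z_1\}\Big|\Big]\le C\,\Gamma_k(x)\,\theta_{km}.$$

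## 2. PROOFS

Subscripts $X$, $k$ and $m$ are dropped where no confusion can arise.

*Proof of Lemma 1.* By (D), the weight of $y_\alpha$ in (10) is at most $CK_d(v_\alpha)/(Nb^d)$ in absolute value, and these bounds sum to at most $C$. The smoother reproduces affine functions, so its bias on a twice continuously differentiable function is uniformly $O(b^2)$. By (A1), this is $O(n^{-1/2}b^{-d})$.

Let $w(v)$ be a coordinate of $K_d(v)(1,v^T)^T$. It is the product of $K_d$ and a smooth compactly supported function, so (C1) gives $w(v)=\int e^{\mathrm i\omega^Tv}\gamma(\omega)\,d\omega$ with $\gamma$ integrable. Suppose the $y_\alpha$ are centered, have bounded variances, and are independent between subjects. By (A2), each subject contributes at most $CN/n$ of them. Hence

$$E\sup_s\Big|\frac1{Nb^d}\sum_\alpha w(v_\alpha)y_\alpha\Big|\le\frac1{b^d}\int|\gamma(\omega)|\,E\Big|\frac1N\sum_\alpha e^{\mathrm i\omega^Ts_\alpha/b}y_\alpha\Big|\,d\omega\le\frac C{\sqrt n\,b^d}. \tag{11}$$

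This proves $a:=\|\hat\mu-\mu\|_\infty=O_p(r_X)$. It also proves the claim for the covariance smoother applied to the products $U^c_{ij}U^c_{il}$, where $U^c_{ij}=U_{ij}-\mu(s_{ij})$, since these have means $G(s_{ij},s_{il})$ and bounded variances.

Replacing $\mu$ by $\hat\mu$ changes each product by at most $a(|U^c_{ij}|+|U^c_{il}|)+a^2$. The sum of the variables $|U^c_{ij}|+|U^c_{il}|$ with weights $K_2(v_\alpha)/(Nh_X^2)$ is $O_p(1)$ uniformly in $s$, because its mean is bounded and (11) controls its centered part. The fit therefore changes by $O_p(a)$. □

*Proof of Lemma 2.* Write $X^c=X-\mu$, let $\|\cdot\|$ be the $L^2$ norm, and identify covariance kernels with their operators. Note that $\delta\le\lambda\le\lambda_1$. From $\lambda\phi=E(\xi X^c)$ we get $\|\phi\|_*\le C/\lambda\le C\tau$.

The min–max principle gives $|\hat\lambda-\lambda|\le D_X$, and $D_X\le\lambda/2$ on $\mathcal E$ if $c$ is small. Thus $\|(G-\lambda)\hat\phi\|\le2D_X$, and the part of $\hat\phi$ orthogonal to $\phi$ has norm at most $2D_X/\delta$. By the sign convention, $\|\hat\phi-\phi\|\le4D_X/\delta$. In the identity

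$$\hat\lambda(\hat\phi-\phi)=(\widehat G-G)\hat\phi+G(\hat\phi-\phi)+(\lambda-\hat\lambda)\phi,$$

each term on the right has supremum norm at most $CD_X/\delta$. This proves the first bound, and also gives $\|\hat\phi\|_\infty\le C\tau$.

By (3),

$$\hat\xi_i-\xi_i=Q_i\{(X_i^c+\epsilon_i)(\hat\phi-\phi)-(\hat\mu-\mu)\hat\phi\}+Q_i(\epsilon_i\phi)+\Big\{Q_i(X_i^c\phi)-\int X_i^c\phi\Big\}.$$

The weights of $Q_i$ lie in $[0,\Delta]$ and sum to at most one. The last term is at most $2\Delta\|X_i^c\|_*\|\phi\|_*$ in absolute value, and $\Delta\le\Delta^{1/2}\le Cr_X$. The score bound follows with

$$e_i=Q_i(|\epsilon_i|)+\frac{|Q_i(\epsilon_i\phi)|}{\Delta^{1/2}\|\phi\|_\infty}.$$

The first summand has fourth moment at most $E\epsilon_{11}^4$. The second is the absolute value of a linear combination of the errors whose squared coefficients sum to at most one, so its fourth moment is at most $3E\epsilon_{11}^4$. □

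*Proof of Lemma 3.* On $\mathcal E$, Lemma 2 gives $|\hat u_i-u_i|\le C\theta A_i$, $|\hat Z_i-Z_i|\le C\theta B_i$ and $|\hat Z_i|\le CB_i$. Using (1), $A_i\ge1$ and $|g(u)|\le C/(1+u^2)$, we obtain

$$|g(\hat u_i)\hat Z_i-g(u_i)Z_i|\le|g(\hat u_i)-g(u_i)|\,|\hat Z_i|+|g(u_i)|\,|\hat Z_i-Z_i|\le C\theta\,\frac{A_i^2B_i}{1+u_i^2}.$$

Since $A_i^2B_i\le A_i^4+B_i^2$ and the errors are independent of $(X_i,Y_i)$, we have $E(A_i^2B_i\mid X_i,Y_i)\le CH_i$, where $H_i$ is the value of $H$ for subject $i$. Therefore

$$E\Big[\frac{1_{\mathcal E}}{nh}\sum_i|g(\hat u_i)\hat Z_i-g(u_i)Z_i|\Big]\le C\theta\,E\frac{H_1}{h(1+u_1^2)}\le C\theta\,\Gamma_k(x).$$

Finally, the i.i.d. average $(nh)^{-1}\sum_ig(u_i)Z_i$ has standard deviation at most $C/(\sqrt n\,h)\le C\theta$. □

*Proof of Theorem 1.* We first check that $\Gamma_k(x)<\infty$. The process $X-\mu_X-\xi_k\phi_k$ is independent of $\xi_k$, so $E(\|X-\mu_X\|_*^4\mid\xi_k=z)$ is locally bounded. Together with (6), this bounds the integrable function $\nu(z)=p_k(z)E(H\mid\xi_k=z)$ on some interval $|z-x|\le a$. For all $h\le1$,

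$$\int\frac{h\,\nu(z)}{h^2+(z-x)^2}\,dz\le\pi\sup_{|z-x|\le a}\nu(z)+\frac{EH}{a^2}<\infty. \tag{12}$$

The population versions of (4) are

$$S=\int K_1(v)\begin{pmatrix}1&v\\v&v^2\end{pmatrix}p_k(x+hv)\,dv,\qquad T=\int K_1(v)\begin{pmatrix}1\\v\end{pmatrix}(fp_k)(x+hv)\,dv .$$

Put $R=|\widehat S-S|+|\widehat T-T|$, using operator and Euclidean norms. By Lemma 3,

$$E(1_{\mathcal E}R)\le C\Gamma_k(x)\theta. \tag{13}$$

The smallest eigenvalue of $S$ is at least $\kappa q$, where $\kappa=\int v^2K_1(v)\,dv$ and $q=\inf_{|z-x|\le h}p_k(z)$. For any vector $\beta=(f(x),\beta_1)^T$,

$$|T-S\beta|\le C\Gamma_k(x)\,\omega,\qquad\omega=\sup_{|v|\le1}|f(x+hv)-f(x)-\beta_1v|.$$

When $R\le\kappa q/2$, the matrix $\widehat S$ is invertible with $|\widehat S^{-1}|\le2/(\kappa q)$. The identity $\widehat S^{-1}\widehat T-\beta=\widehat S^{-1}(\widehat T-\widehat S\beta)$ then gives

$$|\hat f(x)-f(x)|\le\frac Cq\big\{(1+|\beta|)R+\Gamma_k(x)\,\omega\big\}. \tag{14}$$

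Now $q\to p_k(x)>0$, and $R=O_p(r_X/h+r_Y)=o_p(1)$ by (13) and (A5). With $\beta_1=0$, continuity gives $\omega\to0$, which proves consistency. With $\beta_1=hf'(x)$, Taylor's formula gives $\omega=O(h^2)$, which proves (7).

It remains to drop (6), which was used only for (12). The left side of (12) is $\pi$ times the Poisson integral of $\nu$. The Poisson integrals of an integrable function are bounded by its Hardy–Littlewood maximal function, which is finite almost everywhere (Stein, 1970, Chapters I and III). So $\Gamma_k(x)<\infty$ for almost every $x$.

For a scalar response, $Y^*=E(Y\mid X)$ satisfies (6) at every $x$, because $Y^*-f(\xi_k)$ is independent of $\xi_k$. The conclusions thus hold for the responses $Y_i^*$. Given all predictor curves and their measurements, the residuals $Y_i-Y_i^*$ are independent and centered. Restoring them changes $\bar Y$ by $O_p(n^{-1/2})$ and $\widehat T$ by $O_p(n^{-1/2}h^{-1})$, so it changes $\hat f(x)$ by $O_p(r_X/h)$. □

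*Proof of Theorem 2.* Restricting the expectation in (8) to the window shows that $\Gamma_k(x_k)\ge q_{km}$. Hence $\max_{k,m}\theta_{km}\le\eta_n\to0$, and (13) holds for all $k\le K$, $m\le M$ with one constant. Summing it gives $E(1_{\mathcal E}\sum_{k,m}R_{km}/q_{km})\le C\eta_n$. With probability tending to one, (14) therefore holds for all these components simultaneously.

Take $\beta_1=h_{km}f'_{km}(x_k)$, sum (14), and apply (13) and Markov's inequality. This yields

$$\sum_{k,m}\{1+|\psi_m(t)|\}\,|\hat f_{km}(x_k)-f_{km}(x_k)|=O_p(\eta_n).$$

On $\mathcal E$, Lemma 2 gives $\|\hat\psi_m-\psi_m\|_\infty\le C\theta_{km}$, and $|\hat\mu_Y(t)-\mu_Y(t)|\le C\eta_n$. The result follows by summing the identity

$$\hat f_{km}\hat\psi_m-f_{km}\psi_m=(\hat f_{km}-f_{km})\hat\psi_m+f_{km}(\hat\psi_m-\psi_m).\qquad\square$$

*Example (pointwise growth conditions do not suffice).* Let $W_1,W_2,\dots$ be i.i.d. with a smooth symmetric density that puts mass $1/3$ within a small distance $a$ of each of $-1,0,1$. Let $\chi$ be smooth, equal to $2$ on the middle cluster and to $-1$ on the outer ones. Put

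$$X(s)=\sum_k2^{-k}W_k\sqrt2\cos(k\pi s),\qquad Y=\sum_k\chi(W_k)/k .$$

Use Gaussian measurement errors, a common equispaced grid of $n$ points, and a kernel $K_1$ that is positive on $(-1,1)$. Almost surely, $f_{k1}''(\xi_k)=0$ for all $k$.

Let $J(w)$ be the bias at $w$ of the population local linear fit of $\chi(W_1)$ on $W_1$ with bandwidth $3/2$. As $a\to0$, $J$ tends uniformly to zero on the outer clusters, where the fitted line interpolates two clusters. On the middle cluster the fit tends to a weighted mean of $-1,2,-1$, so $J$ tends to a negative constant. Fix $a$ so that $J$ is bounded on the clusters and $EJ(W_1)<0$.

Take $h_k=\frac32\,2^{-k}$ for $K/2<k\le K$, and $h_k=2^{-k}/K$ for $k\le K/2$. For large $K$, the latter windows meet only one cluster and produce no bias. Consider a new curve with variables $W_k^*$. For fixed large $K$, Lemma 3 shows that its prediction error converges in probability, as $n\to\infty$, to

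$$\sum_{K/2<k\le K}J(W_k^*)/k-\sum_{k>K}\chi(W_k^*)/k .$$

By Chebyshev's inequality, this tends in probability to $EJ(W_1)\log2\ne0$ as $K\to\infty$.

The bias terms in (A7) of MY vanish here. The remaining growth requirements in their (A6) and (A7) ask only that finite quantities, depending on $K$ and the new curve, be of smaller order than sequences diverging with $n$. If $K=K(n)\to\infty$ slowly enough, those conditions therefore hold for almost every new curve, while the prediction error converges in probability to a nonzero constant.
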